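\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}_\delta}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Uexpl}{\mathrm{U}^{\mathrm{expl}}}
\newcommand{\Ulr}{\mathrm{U}^{\mathrm{lr}}}
\newcommand{\Uinit}{\mathrm{U}^{\mathrm{init}}}
\newcommand{\Uest}{\mathrm{U}^{\hat\psi}}

\title{A Short Analysis of Online Meta-Learning\\ in Adversarial Multi-Armed Bandits}
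\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Osadchiy, Levy and Meir for meta-INF, an algorithm that learns across episodes of an adversarial bandit.
The main observation is that the exploration built into the algorithm acts as a look-ahead.
After an initial phase, the smoothed frequencies of the past best arms do at least as well as unsmoothed frequencies that already include the current episode.
The proof also corrects the initialization term of the original bound.
We recover that term, and improve it, when there are at least as many episodes as rounds per episode, or when few arms are ever optimal.
We show that it is too small in general, and we prove a replacement that is always valid.
\end{abstract}

\section{Introduction}

A learner that faces many related tasks can use the earlier ones to prepare for the later ones.
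\citet{olm} studied this for $S$ episodes of an adversarial multi-armed bandit (MAB), each with $T$ rounds and $d$ arms.
Their algorithm, meta-INF, samples every arm with probability at least $\delta$ and estimates the best arm of each episode.
It uses these estimates to tune its learning rate and its initialization point.
Their main result \cite[Theorem~4.9]{olm} bounds the total regret in terms of the Tsallis entropy of the empirical distribution of the true best arms.

The longest part of the original proof concerns the initialization.
It imports a regret bound for non-convex losses and then estimates the loss of the best fixed initialization.
That estimate takes a max--min problem over the possible identification errors, a perturbation bound for a smoothed entropy, and a monotonicity argument in $\delta$.

We replace these steps by one scalar inequality, \eqref{eq:contraction} below, and telescoping sums.
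The idea is simple.
Observing episode $s$ raises the frequency of an arm by at most $1/s$.
Once $s>1/\delta$, mixing with the uniform distribution has already given that much to every arm.
So the learner pays no more than if it had seen the episode in advance, and the costs of such a clairvoyant learner add up to at most $S$ times the entropy.
The other steps are standard, and we prove each in a few lines.
No regret bound or concentration inequality is imported.

One part of the original statement has to change.
Its initialization term has order $\sqrt{d/\delta}\,\log S$, and with that value the theorem is false for some instances with $S=d$ (Appendix~\ref{app:counter}).
We prove the theorem, under the original assumptions, with this term equal to $(4k+2)/\sqrt\delta$, where $k$ arms are ever optimal, and equal to $6/\sqrt\delta$ once $S\ge9/\delta$.
This implies the original bound whenever $S\ge 9/\delta$, in particular for $S\ge T$, and whenever $k\le\sqrt d\,(1+\log S)$.
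All other terms keep their stated orders.

\section{Related work}

The algorithm and the form of the bound are those of \cite{olm}.
The plan of running online learners on a regret upper bound, and the regularized learning-rate loss, come from \citet{kbt}.
Our treatment of the inner algorithm is the usual mirror descent analysis of INF \cite{ab,orabona}.
Identification of the best arm by a Bernstein-type estimate \cite{freedman} follows \citet{abbasi} and \cite{olm}; we apply the estimate once, to a difference of two arms.
The integral argument for the learning rate is that of \citet{hak}.

The closest other analyses are by \citet{bhkw} and \citet{merged}, who treat variants that also tune the regularizer.
They control the initialization through the Hessian of the regularizer, which here gives a term of order $\delta^{-3/2}\log S$.
This does not recover the $\delta^{-1/2}$ dependence of \cite{olm}.
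Both \cite{olm} and \cite{merged} show that smoothing does not increase the loss of the best fixed initialization.
The case $\theta=0$ of \eqref{eq:contraction} is a coordinatewise form of that fact.

Comparing with a learner that sees one step ahead is the classical be-the-leader argument \cite{hannan,kv}.
\citet{fgm} use it for smoothed frequencies under Tsallis losses with parameter in $[1,2]$, and obtain logarithmic regret.
Our parameter is $1/2$, and the targets are smoothed along with the predictions.
To our knowledge, the look-ahead comparison in Lemma~\ref{lem:init} and the counterexample are new.

\section{Problem formulation}

There are $d\ge2$ arms.
Before play starts, an adversary fixes losses $f_{s,t,i}\in[0,1]$ for all episodes $s\le S$, rounds $t\le T$ and arms $i\le d$.
In each round the learner plays an arm $y_{s,t}$ and sees only the loss of that arm.

\begin{assumption}\label{as:gap}
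There is $\Delta>0$ such that each episode $s$ has an arm $j^*_s$ with
$\sum_t(f_{s,t,i}-f_{s,t,j^*_s})\ge\Delta T$ for all $i\ne j^*_s$.
\end{assumption}

\begin{definition}
The regret in episode $s$ is $\Reg_s\triangleq\sum_t(f_{s,t,y_{s,t}}-f_{s,t,j^*_s})$, and $\Reg^{\mathrm{tot}}\triangleq\sum_s\Reg_s$.
With $e_j$ the $j$th basis vector, the best arms have empirical distribution $\psi\triangleq\frac1S\sum_se_{j^*_s}$.
The size of its support is $k$.
\end{definition}

\begin{definition}
The Tsallis entropy with parameter $1/2$ is $H(p)\triangleq4(\sum_i\sqrt{p_i}-1)$.
The Bregman divergence of $-H$ is $B(p\|q)\triangleq\sum_ib(p_i,q_i)$, where $b(0,0)\triangleq0$ and, for $y>0$,
\begin{equation}\label{eq:b}
b(x,y)\triangleq2\sqrt y+\frac{2x}{\sqrt y}-4\sqrt x
=\frac{2(\sqrt x-\sqrt y)^2}{\sqrt y}
=\frac{2(x-y)^2}{\sqrt y\,(\sqrt x+\sqrt y)^2}.
\end{equation}
\end{definition}

\section{The algorithm and its analysis}

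Meta-INF has two parameters, a regularization level $\alpha>0$ and an exploration level $\delta$.

\begin{assumption}\label{as:delta}
$\dfrac{56\log d}{3\Delta^2T}\le\delta\le\dfrac1d$.
\end{assumption}

Both assumptions are in force throughout. Put
\[
\epsilon\triangleq\exp\bigl(-\tfrac3{28}\Delta^2\delta T\bigr),\qquad
\kappa\triangleq1-d\epsilon,\qquad
\sigma^2\triangleq\frac{T\sqrt d}2,\qquad
D^2\triangleq\frac2{\kappa\sqrt\delta},\qquad
\lambda\triangleq1-d\delta .
\]
Then $\Delta\le1$, $\epsilon\le d^{-2}$ and $\kappa\ge1/2$.
Let $\K$ be the set of distributions whose entries are all at least $\delta$.
The smoothing of a distribution $p$ is $p^\delta\triangleq\lambda p+\delta\mathbf 1\in\K$.

\subsection{Inner algorithm}

Episode $s$ starts from a point $x_{s,1}=\phi_s\in\K$ and uses a learning rate $\eta_s$, both determined by the earlier episodes.
In round $t$ the learner draws $y_{s,t}\sim x_{s,t}$ and sets
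\[
\hat f_{s,t,i}=\frac{f_{s,t,i}}{x_{s,t,i}}\Ind{i=y_{s,t}},\qquad
x_{s,t+1}=\argmin_{x\in\K}\ \eta_s\langle\hat f_{s,t},x\rangle+B(x\|x_{s,t}).
\]
We write $\E_s$ and $\mathbb P_s$ for expectation and probability given the episodes before $s$.

\begin{lemma}\label{lem:inner}
$\E_s\Reg_s\le B(e^\delta_{j^*_s}\|\phi_s)/\eta_s+\sigma^2\eta_s+\delta T(d-1)$.
\end{lemma}

\begin{proof}
Let $u=e^\delta_{j^*_s}$, and consider one step from $x$ to $x'$, with $g=\eta_s\hat f_{s,t}\ge0$.
First-order optimality of $x'$ and \eqref{eq:b} give
\[
\langle g,x'-u\rangle\le\sum_i\Bigl(\frac2{\sqrt{x_i}}-\frac2{\sqrt{x'_i}}\Bigr)(u_i-x'_i)
=B(u\|x)-B(u\|x')-B(x'\|x).
\]
With $h_i=\sqrt{x_i}-\sqrt{x'_i}$ we have $x_i-x'_i\le2\sqrt{x_i}\,h_i$, so
\[
\langle g,x-x'\rangle-B(x'\|x)\le\sum_i\Bigl(2g_i\sqrt{x_i}\,h_i-\frac{2h_i^2}{\sqrt{x_i}}\Bigr)\le\frac12\sum_ig_i^2x_i^{3/2}.
\]
Given the past, the right side has mean at most $\frac12\eta_s^2\sum_i\sqrt{x_i}\le\frac12\eta_s^2\sqrt d$.
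Add the two displays, sum over $t$ and divide by $\eta_s$.
Since $\hat f$ is unbiased, the expected regret against $u$ is at most $B(u\|\phi_s)/\eta_s+\sigma^2\eta_s$.
Replacing $u$ by $e_{j^*_s}$ costs at most $\delta(d-1)$ per round.
\end{proof}

\subsection{Best arm identification}

The estimated best arm is $\hat j_s\in\argmin_i\sum_t\hat f_{s,t,i}$, with ties broken arbitrarily.

\begin{lemma}\label{lem:id}
$\mathbb P_s(\hat j_s=i)\le\epsilon^2$ for every $i\ne j^*_s$.
\end{lemma}

\begin{proof}
Let $X_t=\hat f_{s,t,j^*_s}-\hat f_{s,t,i}$.
At most one of the two terms is nonzero, so $|X_t|\le1/\delta$ and $\E[X_t^2\mid\text{past}]\le2/\delta$.
Since $n!\ge2\cdot3^{n-2}$ for $n\ge2$, we have $e^z\le1+z+\frac7{12}z^2$ for $|z|\le\frac37$.
Taking $\rho=\frac37\Delta\delta$ gives
\[
\E[e^{\rho X_t}\mid\text{past}]\le\exp\Bigl(\rho(f_{s,t,j^*_s}-f_{s,t,i})+\frac{7\rho^2}{6\delta}\Bigr).
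\]
The event $\hat j_s=i$ forces $\sum_tX_t\ge0$.
Its probability is therefore at most
$\E_se^{\rho\sum_tX_t}\le\exp\bigl(-\rho\Delta T+\frac{7\rho^2T}{6\delta}\bigr)=\epsilon^2$.
\end{proof}

The outer algorithms observe $a_s\triangleq B(e^\delta_{\hat j_s}\|\phi_s)/\kappa$.
Lemma~\ref{lem:id} gives $\mathbb P_s(\hat j_s=j^*_s)\ge\kappa$, and $B\ge0$, so $B(e^\delta_{j^*_s}\|\phi_s)\le\E_sa_s$.
Writing\footnote{In \cite{olm} this change of variables is misprinted as $\eta=\sigma v$. The analysis there uses $B/\eta+\sigma^2\eta=\sigma(B/v+v)$, which requires $\eta=v/\sigma$.}
$\eta_s=v_s/\sigma$, we obtain from Lemma~\ref{lem:inner}
\begin{equation}\label{eq:reduction}
\E\Reg^{\mathrm{tot}}\le S\delta T(d-1)+\sigma\,\E\sum_s\Bigl(\frac{a_s}{v_s}+v_s\Bigr).
\end{equation}

We also need the range of $a_s$.
In $B(e^\delta_j\|\phi)$ with $\phi\in\K$, coordinate $j$ contributes at most $2\lambda/\sqrt\delta$, because $(\sqrt x-\sqrt y)^2\le|x-y|$.
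The other coordinates contribute at most $2\sum_i\sqrt{\phi_i}\le2\sqrt d$.
Hence\footnote{The bound $a_s\le D^2$ used in \cite{olm} can fail slightly. If $\phi_j=\delta$ and the other entries are equal, then $B(e^\delta_j\|\phi)=2/\sqrt\delta+2\sqrt{d-1}-4+o(1)$ as $\delta\to0$. The factor $\beta$ below accounts for this, and it cancels in the final bound.}
\begin{equation}\label{eq:range}
0\le a_s\le\bigl(1+\sqrt{d\delta}-d\delta\bigr)D^2\le\tfrac54D^2 .
\end{equation}

\subsection{Meta-learning the learning rate}

Let
\[
\ell_s(v)\triangleq\frac{a_s+\alpha^2}v+v,\qquad
I\triangleq\bigl[\alpha,\sqrt{\alpha^2+D^2}\,\bigr],\qquad
\gamma\triangleq\frac2D\min\Bigl\{\frac{\alpha^2}{D^2},1\Bigr\}.
\]
Meta-INF takes $v_s$ to be the mean of the density on $I$ proportional to $\exp(-\gamma\sum_{\tau<s}\ell_\tau)$.
For the analysis, put $\bar a\triangleq\frac1S\sum_sa_s$ and $\beta\triangleq1+d\delta/4$.

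\begin{lemma}\label{lem:lr}
For every sequence satisfying \eqref{eq:range},
\[
\sum_s\Bigl(\frac{a_s}{v_s}+v_s\Bigr)\le2S\sqrt{\beta\bar a+\alpha^2}+\frac{D^3}{2\alpha^2}\bigl(1+\log(S+1)\bigr).
\]
\end{lemma}

\begin{proof}
Write $c_s=a_s+\alpha^2$.
If $\alpha>D$, then $v_s$ and $\sqrt{c_s}$ both lie in $[\alpha,2\alpha]$.
The $s$th summand equals $2\sqrt{c_s}+((v_s-\sqrt{c_s})^2-\alpha^2)/v_s\le2\sqrt{c_s}$, and concavity of the square root gives the claim.

Now let $\alpha\le D$, so that $\gamma=2\alpha^2/D^3$.
The function $e^{-\gamma\ell_s}$ is concave on $I$.
Indeed, the condition $\gamma(\ell_s')^2\le\ell_s''$ reads $\alpha^2(v^2-c_s)^2\le D^3c_sv$.
For $v^2\ge c_s$ it follows from $v^2-c_s\le\min\{D^2,v^2\}$ and $\alpha^2\le c_s$.
For $v^2<c_s$ it follows from $(c_s-v^2)^2\le a_s^2\le2D^3\sqrt{a_s}$ and $c_sv\ge2\alpha^2\sqrt{a_s}$.

Let $Z_s$ be the average over $I$ of $\prod_{\tau\le s}e^{-\gamma\ell_\tau}$.
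Jensen's inequality gives $e^{-\gamma\ell_s(v_s)}\ge Z_s/Z_{s-1}$.
Fix $w\in I$.
On the subinterval $(Sw+I)/(S+1)$, each positive concave factor $e^{-\gamma\ell_\tau}$ is at least $S/(S+1)$ times its value at $w$.
So $Z_S\ge e^{-\gamma\sum_s\ell_s(w)}/(e(S+1))$, and
\[
\sum_s\Bigl(\frac{a_s}{v_s}+v_s\Bigr)\le\sum_s\ell_s(v_s)\le S\Bigl[\frac{\bar a+\alpha^2}w+w\Bigr]+\frac{1+\log(S+1)}\gamma .
\]
If $\bar a\le D^2$, take $w=\sqrt{\bar a+\alpha^2}$.
Otherwise take $w=\sqrt{D^2+\alpha^2}$.
The square of the bracket is then $4(\bar a+\alpha^2)+(\bar a-D^2)^2/w^2$, and by \eqref{eq:range} the last term is at most $d\delta D^2\le d\delta\bar a$.
\end{proof}

\subsection{Meta-learning the initialization point}

Let $p_0$ be uniform and $p_s\triangleq\frac1s\sum_{\tau\le s}e_{\hat j_\tau}$.
Meta-INF follows the leader, that is, $\phi_s=p_{s-1}^\delta$.

Our main tool says that more smoothing gives a smaller divergence.
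For $x,y\in[0,1]$ and $\theta\in[0,\delta]$ with $y+\theta>0$,
\begin{equation}\label{eq:contraction}
\beta\,b(\lambda x+\delta,\ \lambda y+\delta)\le b\bigl((1-\theta)x+\theta,\ (1-\theta)y+\theta\bigr).
\end{equation}
To see this, note that the arguments on the left arise from those on the right by multiplying by $c=\lambda/(1-\theta)\le1-(d-1)\delta\le1-d\delta/2$ and then adding $\delta-c\theta\ge0$.
By the last form in \eqref{eq:b}, the first operation multiplies $b$ by $\sqrt c\le1-d\delta/4\le1/\beta$, and the second cannot increase it.

\begin{lemma}\label{lem:init}
For every sequence $\hat j_1,\dots,\hat j_S$ with $m$ distinct values,
\[
\beta\sum_sB(e^\delta_{\hat j_s}\|\phi_s)\le S\,H(p_S)+\frac{4m+2}{\sqrt\delta}.
\]
If $S\ge9/\delta$, then $4m+2$ can be replaced by $6$.
\end{lemma}

\begin{proof}
By \eqref{eq:b}, $\E_{j\sim p}B(e_j\|q)=H(p)+B(p\|q)$ whenever $q$ is positive on the support of $p$.
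Applying this with $q=p_s$ gives
\[
sH(p_s)=\sum_{\tau\le s}B(e_{\hat j_\tau}\|p_s)\ge(s-1)H(p_{s-1})+B(e_{\hat j_s}\|p_s).
\]
So a learner that sees one episode ahead pays $\sum_sB(e_{\hat j_s}\|p_s)\le SH(p_S)$.

We compare with that learner one arm at a time.
Fix $i$, and write $q_s=p_{s,i}$ and $\xi_s=\Ind{\hat j_s=i}$.
Call episode $s$ a \emph{hit} if $\xi_s=1$, and let $n$ be the number of hits before episode $s$.
It remains to bound the sum, over arms and episodes, of
\[
r_s=\beta\,b(\lambda\xi_s+\delta,\ \lambda q_{s-1}+\delta)-b(\xi_s,q_s).
\]

\emph{Late episodes, $s>1/\delta$.}
Apply \eqref{eq:contraction} with $\theta=1/s$, which sends $q_{s-1}$ to $(n+1)/s$.
At a hit this is exactly $q_s$, so $r_s\le0$.
Otherwise
\[
r_s\le b\Bigl(\frac1s,\frac{n+1}s\Bigr)-b\Bigl(0,\frac ns\Bigr)
=\frac2{\sqrt s}\Bigl[\sqrt{n+1}-\sqrt n+\frac1{\sqrt{n+1}}-2\Bigr].
\]
The bracket decreases in $n$. It is $0$ for $n=0$ and less than $-3/4$ for $n\ge1$.

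\emph{Early episodes, $s\le1/\delta$.}
Before the first hit, $r_1\le b(0,1/d)=2/\sqrt d$ by \eqref{eq:contraction} with $\theta=0$, and every other $r_s$ is zero.
At the first hit, $\theta=\delta$ gives $r_s\le b(1,\delta)\le2/\sqrt\delta-2$, because $b(1,\cdot)$ decreases on $(0,1]$.
After the first hit, $\theta=0$ gives
\[
r_s\le b(\xi_s,q_{s-1})-b(\xi_s,q_s)
\le2\bigl(\sqrt{q_{s-1}}-\sqrt{q_s}\bigr)+\frac{2\xi_s}{\sqrt\delta}\Bigl(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Bigr),
\]
since at a hit $q_{s-1}\ge n/s$ and $q_s=(n+1)/s$.
Both terms telescope, to a total of at most $2+2/\sqrt\delta$.

Let $m_0\le m$ be the number of arms with an early hit.
Summed over arms, the early episodes contribute at most $2\sqrt d+4m_0/\sqrt\delta\le(4m_0+2)/\sqrt\delta$.
Every late term is at most zero, so the first claim follows.

If $S\ge9/\delta$, there are at least $8S/9$ late episodes.
In each of them, at least $m_0-1$ arms have $n\ge1$ and are not hit, and each such arm has $r_s\le-3/(2\sqrt S)$.
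The late episodes thus contribute at most $-\frac43(m_0-1)\sqrt S\le-4(m_0-1)/\sqrt\delta$, which gives the second claim.
\end{proof}

\subsection{Total regret upper bound}

\begin{theorem}[Regret upper bound]\label{thm:main}
Under Assumptions~\ref{as:gap} and~\ref{as:delta}, for every $\alpha>0$, meta-INF satisfies
\begin{equation}\label{eq:main}
\E\Reg^{\mathrm{tot}}\le\min_{v>0}\Bigl[\Uexpl S+\Ulr(v)+\sigma Sv+\frac\sigma{1-d\epsilon}\bigl(\Uinit+\Uest+H(\psi)S\bigr)\frac1v\Bigr],
\end{equation}
where
\begin{align*}
\Uexpl&=\delta T(d-1),&
\Ulr(v)&=\sigma S\min\Bigl\{\frac{\alpha^2}v,2\alpha\Bigr\}+\frac{\sqrt2\,\sigma\,(1+\log(S+1))}{\alpha^2(1-d\epsilon)^{3/2}\delta^{3/4}},\\
\Uest&=\frac{4Sd\epsilon}{\sqrt\delta},&
\Uinit&=\begin{cases}6/\sqrt\delta&\text{if }S\ge9/\delta,\\(4k+2)/\sqrt\delta&\text{otherwise.}\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:id} gives $\E p_{S,i}\le\psi_i+\epsilon^2$, so $\E\sqrt{p_{S,i}}\le\sqrt{\psi_i}+\epsilon$ and $\E H(p_S)\le H(\psi)+4d\epsilon$.
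It also gives $\E m\le k+Sd\epsilon^2$.
Since $\sqrt\delta+\epsilon\le2^{-1/2}+\frac14<1$, Lemma~\ref{lem:init} yields
\[
\kappa S\,\E[\beta\bar a]\le SH(\psi)+\Uinit+4Sd\epsilon+\frac{4Sd\epsilon^2}{\sqrt\delta}\le SH(\psi)+\Uinit+\Uest .
\]
For every $v>0$, the AM--GM inequality and $\sqrt{x+\alpha^2}\le\sqrt x+\alpha$ give
\[
2\sqrt{\beta\bar a+\alpha^2}\le\frac{\beta\bar a}v+v+\min\Bigl\{\frac{\alpha^2}v,2\alpha\Bigr\}.
\]
Substitute Lemma~\ref{lem:lr} into \eqref{eq:reduction} and apply these two displays.
\end{proof}

Inequality \eqref{eq:main} is the inequality of \cite[Theorem~4.9]{olm}, with the same $\Uexpl$.
The other three terms are stated there up to absolute constants, in Lemmas~4.6--4.8.
Our $\Ulr$ and $\Uest$ have those orders.
The explicit values in the appendices of \cite{olm} have $\alpha$ in place of our $2\alpha$ in $\Ulr$, and $6$ in place of our $4$ in $\Uest$.
For $\Uinit$ the comparison is as follows.

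\begin{corollary}\label{cor:original}
Suppose that $S\ge9/\delta$, which holds whenever $S\ge T$, or that $k\le\sqrt d\,(1+\log S)$.
Then \eqref{eq:main} holds with the value $\Uinit=4\sqrt2\sqrt{d/\delta}\,(1+\log S)$ given in \cite{olm}.
\end{corollary}

\begin{proof}
Assumption~\ref{as:delta} gives $\delta T\ge\frac{56}3\log2>9$.
For $X=\sqrt d\,(1+\log S)\ge\sqrt2$ we have $6\le4X+2\le4\sqrt2X$.
\end{proof}

The hypothesis of Corollary~\ref{cor:original} cannot simply be dropped; see Proposition~\ref{prop:counter}.

\begin{remark}
The theorem in \cite{olm} describes $\Uinit$ as an upper bound on the regret of the initialization learner.
This reading is valid for all $S$ and $k$, up to the factor $\beta\le5/4$.
Suppose that $R$ bounds the expectation of $\sum_sB(e^\delta_{\hat j_s}\|\phi_s)-\min_{\phi\in\K}\sum_sB(e^\delta_{\hat j_s}\|\phi)$.
By \eqref{eq:contraction} with $\theta=0$,
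\[
\beta\sum_sB(e^\delta_{\hat j_s}\|p_S^\delta)\le\sum_sB(e_{\hat j_s}\|p_S)=SH(p_S).
\]
Using this in place of Lemma~\ref{lem:init} proves \eqref{eq:main} with $\Uinit=\beta R$.
\end{remark}

\section{Summary}

We proved the entropy-dependent regret bound for meta-INF from first principles.
One contraction inequality compares the learned initialization with a learner that sees one episode ahead, and Jensen's inequality passes from estimated to true best arms.
The resulting initialization term has no logarithm, and it is independent of the number of arms once $S\ge9/\delta$.
For shorter sequences it is linear in the number of optimal arms, which is necessary when $S=k=d$.
We have not determined its exact order for all intermediate $S$ and $k$.

\appendix

\section{Necessity of the correction}\label{app:counter}

This appendix is not used in the proof of Theorem~\ref{thm:main}.
The value of $\Uinit$ in \cite[Lemma~4.7]{olm} is derived from a gradient bound for the regularizer.
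The losses $B(e_j^\delta\|\cdot)$, however, can have gradients of order $\delta^{-3/2}$.
We show that the resulting bound fails for the actual regret, so no other proof can restore it.
The value in \cite{olm} corresponds to $\omega_d=4\sqrt2(1+\log d)/\sqrt d$ below.

\begin{proposition}\label{prop:counter}
Let $C\ge1$, and let $\omega_d>0$ tend to zero.
For every large $d$ there are an instance with $S=k=d$ and parameters $\delta,\alpha$, satisfying Assumptions~\ref{as:gap} and~\ref{as:delta}, such that $\E\Reg^{\mathrm{tot}}$ exceeds $C$ times the right side of \eqref{eq:main} with $\Uinit=\omega_d\,d/\sqrt\delta$.
\end{proposition}

\begin{proof}
Take $S=d$ and $f_{s,t,i}=\Ind{i\ne s}$, so that $j^*_s=s$ and $\Delta=1$.
Use the tuning of \cite[Corollary~4.10]{olm}, namely $\delta=T^{-4/7}d^{-3/7}$ and $\alpha=D(\log d/d)^{1/3}\le D$.
Fix $d$ and let $T\to\infty$.
Then $\delta T=\Theta(T^{3/7})$, so Assumption~\ref{as:delta} eventually holds, $\epsilon\to0$ and $\kappa\to1$.
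Also $D\to\infty$ and $\sigma D=\Theta(T^{9/14})$.

Evaluate the right side of \eqref{eq:main} at $v=D\sqrt{\omega_d}$, using $1/(\kappa\sqrt\delta)=D^2/2$.
The terms containing $\Uexpl$, $\Uest$ and $H(\psi)$ are $o(\sigma D)$ as $T\to\infty$.
The others add up to
\[
O\bigl(\sqrt{\omega_d}+(\log d/d)^{1/3}\bigr)\,d\sigma D,
\]
with an absolute implied constant.
It therefore suffices to show that $\E\Reg^{\mathrm{tot}}\ge d\sigma D/96$ for large $T$.

\emph{One step.}
Consider an inner update from $x$ to $x'$ with $g=\eta_s\hat f_{s,t}$, and put $w_i=2/\sqrt{x_i}$ and $w'_i=2/\sqrt{x'_i}$.
The optimality conditions give a multiplier $\mu$ with $w'_i=\min\{2/\sqrt\delta,\ w_i+g_i-\mu\}$ for all $i$.
Convexity of $w\mapsto4/w^2$ gives
\[
x'_i-x_i\ge x_i^{3/2}(w_i-w'_i)\ge x_i^{3/2}(\mu-g_i).
\]
Summing over $i$ shows that $\mu\le M\triangleq\sum_ix_i^{3/2}g_i\big/\sum_ix_i^{3/2}$.
So no $w_i$ drops by more than $M$.
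Moreover, $M\ge0$, and its conditional mean is at most $\eta_s\le\sqrt2D/\sigma$.

\emph{One episode.}
Let $s\ge2$.
By Lemma~\ref{lem:id}, with probability at least $1-d\epsilon^2\ge1/2$ no earlier estimate equals $s$.
Condition on such a history, so that arm $s$ starts with $w_s=2/\sqrt\delta$.
Let $T$ be large and $t\le\lceil\sigma D/6\rceil\le T$.
The sum of the values of $M$ before round $t$ has mean at most $\sqrt2D^2/6\le1/(2\sqrt\delta)$.
By Markov's inequality, with probability at least $1/2$ we still have $w_s\ge1/\sqrt\delta$ in round $t$, that is, $x_{s,t,s}\le4\delta\le1/2$.
Each such round therefore has expected regret at least $1/4$.

The regret of every round is nonnegative in this instance, so
\[
\E\Reg^{\mathrm{tot}}\ge(d-1)\cdot\frac12\cdot\frac{\sigma D}6\cdot\frac14\ge\frac{d\sigma D}{96}.\qedhere
\]
\end{proof}

\end{document}
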